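# Weak Posterior Consistency in Gaussian Mixed Membership Models through Variance Inflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed membership models describe each observation as a blend of several latent features. For the Gaussian model of Marco et al. (2022), the posterior is weakly consistent when the memberships are known. A short proof of this result is given, under the same assumptions. A small increase in the noise variance produces an open set of parameters whose densities dominate the true density at every point, up to a factor close to one. The marginal likelihood then has a lower bound that holds for every data set, and Hoeffding's inequality completes the argument. No Kullback–Leibler divergence or limit theorem for the likelihood is needed. The proof also gives an exponential bound at every sample size, uniformly over the memberships.

## 1 Introduction

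Posterior consistency is the requirement that a Bayesian procedure eventually concentrate near the distribution that generated the data. Marco et al. (2022) studied this property for a *mixed membership model* in which each observation is a noisy convex combination of dependent Gaussian features. Their main theoretical result, Lemma 2.2 of that paper, states that the posterior is almost surely *weakly consistent* if the memberships are known and the true noise variance is positive. The aim of this manuscript is to prove that result by a more direct argument.

The standard method goes back to Schwartz (1965); see Ghosal and van der Vaart (2017) for a textbook account. The numerator in Bayes' formula is controlled by a test. The denominator is controlled by applying a strong law to log-likelihood ratios on a Kullback–Leibler (KL) neighborhood. When the observations are not identically distributed, a condition on the variances of these ratios is added (Amewou-Atisso et al., 2003; Choi and Schervish, 2007). This is the route taken by Marco et al. (2022). Walker (2004) and Choi and Ramamoorthi (2008) replace the test by Hellinger affinities, but treat the denominator in the same way. Recent work on Gaussian mixtures also starts from Schwartz's theorem (Bariletto and Walker, 2026).

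Three earlier ideas are closest to the present argument. Barron (1988) and Kleijn (2021) obtain consistency by comparing the true law with the prior predictive law, through the asymptotic notions of *merging* and *remote contiguity*. Ghosal et al. (2000) use bounded likelihood ratios, and priors supported on normalized upper brackets, to derive convergence rates. Finally, bounding a Gaussian density by a multiple of a wider one is a familiar device in bracketing entropy calculations (Genovese and Wasserman, 2000). Our observation is that the mixed membership model contains an open set of its own normalized upper brackets, valid for all memberships at once. The comparison with the prior predictive law therefore holds pointwise.

This observation leads to (i) a proof of the consistency theorem with no probabilistic analysis of the denominator, (ii) a finite-sample bound that is uniform over the memberships, and (iii) short proofs of the prior support lemma of Marco et al. (2022) and of the recovery of the identifiable parameters. Section 2 describes the model and states the results, and Section 3 compares the argument with existing ones. All proofs are in the Supplementary Material, where Sections S.1 and S.2 contain the entire proof of the main theorem.

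## 2 Gaussian Mixed Membership Models

### 2.1 Likelihood and Prior Distributions

Let $\Delta$ be the closed unit simplex in $\mathbb R^K$. Observation $y_i\in\mathbb R^P$ has a membership vector $\mathbf z_i\in\Delta$. The parameter $\omega$ consists of feature means $\nu_1,\dots,\nu_K\in\mathbb R^P$, a positive semi-definite $KP\times KP$ matrix $\Sigma$ with $P\times P$ blocks $\Sigma_{kl}$, and a noise variance $\sigma^2>0$. We give the parameter space $\Omega$ its relative Euclidean topology.

Given the memberships, the observations are independent. The density $f_\omega(y\mid\mathbf z)$ of an observation with membership $\mathbf z=(z_1,\dots,z_K)$ is Gaussian, with mean and covariance

$$
\mu_\omega(\mathbf z)=\sum_{k=1}^K z_k\nu_k,\qquad
S_\omega(\mathbf z)=\sum_{k,l=1}^K z_kz_l\Sigma_{kl}+\sigma^2I_P\ \succeq\ \sigma^2I_P. \tag{1}
$$

The prior $\Pi$ of Marco et al. (2022) sets $\Sigma=\Phi\Phi'$, where $\Phi$ is an unconstrained $KP\times M$ matrix with a multiplicative gamma process prior (Bhattacharya and Dunson, 2011). Their consistency result takes $M=KP$. Given the hyperparameters, the entries of $\nu_1,\dots,\nu_K$ and $\Phi$ are independent nondegenerate Gaussians, and $\sigma^2$ is an independent inverse gamma variable. Every nonempty open set of values of $(\nu,\Phi,\sigma^2)$ therefore has positive probability. Since the map $(\nu,\Phi,\sigma^2)\mapsto\omega$ is continuous and onto,

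$$
\Pi(B)>0\quad\text{for every nonempty open }B\subseteq\Omega. \tag{2}
$$

No other property of the prior is used. The results also hold for $M<KP$, with $\Omega$ restricted to matrices $\Sigma$ of rank at most $M$.

### 2.2 Weak Posterior Consistency

A subscript $0$ denotes evaluation at the true parameter $\omega_0$. We keep the two assumptions of Marco et al. (2022).

**Assumption 1.** *The memberships $\mathbf z_1,\mathbf z_2,\dots$ are observed.*

**Assumption 2.** *The true noise variance satisfies $\sigma_0^2>0$.*

To treat fixed and random memberships together, let the $\mathbf z_i$ be independent, with arbitrary laws $Q_i$ that do not depend on $\omega$. Point masses give an arbitrary fixed sequence. With respect to $dx=\prod_{i\le N}dy_i\,Q_i(d\mathbf z_i)$, the data $x=(y_i,\mathbf z_i)_{i\le N}$ have density $p_\omega(x)=\prod_{i\le N}f_\omega(y_i\mid\mathbf z_i)$. The marginal likelihood and the posterior are

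$$
m(x)=\int_\Omega p_\omega(x)\,\Pi(d\omega),\qquad
\Pi_N(A)=\frac1{m(x)}\int_Ap_\omega(x)\,\Pi(d\omega).
$$

The function $m$ is positive and integrates to one, so the posterior is defined almost surely.

For a measurable $g:\mathbb R^P\times\Delta\to[0,1]$, write $\bar g=N^{-1}\sum_{i\le N}g(y_i,\mathbf z_i)$. Given such functions $g_1,\dots,g_r$ and $\epsilon>0$, let

$$
\mathcal U_N=\bigl\{\omega:\ |\mathbb E_\omega\bar g_j-\mathbb E_0\bar g_j|<\epsilon\ \text{ for }j=1,\dots,r\bigr\}. \tag{3}
$$

For continuous $g_j$, these are the weak neighborhoods in Section 1.2 of the supplement to Marco et al. (2022), where the expectation of $\bar g_j$ is written $\int g_j\,dP_\omega$. If the memberships are identically distributed, the sets do not depend on $N$, and every weak neighborhood of the true law of $(y,\mathbf z)$ contains one of them. If the memberships are fixed, they are the weak neighborhoods of that law averaged over $\mathbf z_1,\dots,\mathbf z_N$.

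**Lemma 2.1.** *Under Assumption 2, for every $\delta>0$ there is a nonempty open set $B_\delta\subseteq\Omega$ such that*

$$
f_0(y\mid\mathbf z)\le e^{\delta}f_\omega(y\mid\mathbf z)\qquad\text{for all }\omega\in B_\delta,\ y\in\mathbb R^P,\ \mathbf z\in\Delta.
$$

The set $B_\delta$ is built around a parameter with slightly too much noise. It cannot be a neighborhood of $\omega_0$, since any decrease in $\sigma^2$ alone makes $f_0/f_\omega$ unbounded. By (2), however, any nonempty open set is enough.

**Theorem 2.2.** *Under Assumptions 1 and 2, the posterior is weakly consistent at every $\omega_0\in\Omega$: for every choice of $g_1,\dots,g_r$ and $\epsilon$ in (3),*

$$
\Pi_N(\mathcal U_N^c)\longrightarrow0\qquad\mathbb P_0\text{-almost surely.}
$$

*Moreover, for every $N\ge1$,*

$$
\mathbb E_0\,\Pi_N(\mathcal U_N^c)\le 2\left(r+\frac1{\Pi(B_{\epsilon^2/4})}\right)e^{-N\epsilon^2/4}. \tag{4}
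$$

The first assertion is Lemma 2.2 of Marco et al. (2022). It places no restriction on the membership sequence, and the true matrix $\Sigma$ may be singular. The constant in (4) depends neither on the memberships nor on the choice of the $r$ functions.

### 2.3 Prior Support and Identifiability

The two results in this section are not needed for Theorem 2.2. Both concern fixed memberships.

Let $\Lambda_i=\log\{f_0(y_i\mid\mathbf z_i)/f_\omega(y_i\mid\mathbf z_i)\}$. Let $\mathcal C(\epsilon,a,b)$ be the set of $\omega$ such that, for all $i$, we have $\mathbb E_0\Lambda_i<\epsilon$ and $\|\mu_\omega(\mathbf z_i)-\mu_0(\mathbf z_i)\|\le b$, and the ratios of corresponding eigenvalues of $S_\omega(\mathbf z_i)$ and $S_0(\mathbf z_i)$ lie in $[1/a,a]$.

**Corollary 2.3.** *Under Assumptions 1 and 2, for every $\epsilon>0$ there are $a>1$ and $b>0$ with $\Pi(\mathcal C(\epsilon,a,b))>0$. In addition, $\sum_i i^{-2}\operatorname{Var}_0(\Lambda_i)<\infty$ for every $\omega\in\Omega$.*

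Corollary 2.3 gives Lemma 2.1 of Marco et al. (2022), the only other formal result of that paper.

Those authors interpret weak consistency as recovery of the mean and covariance structure. This interpretation needs two qualifications. First, for $0<t<\sigma^2$, adding $tI_P$ to every block $\Sigma_{kl}$ and subtracting $t$ from $\sigma^2$ leaves (1) unchanged. Indeed, the likelihood depends on $\omega$ only through

$$
\theta(\omega)=\bigl((\nu_k)_k,\ (\Sigma_{kl}+\Sigma_{lk}+2\sigma^2I_P)_{k\le l}\bigr).
$$

Second, the memberships must vary. If they all equal $(1/2,1/2)$, the means enter only through $\nu_1+\nu_2$. To measure this variation, let $q(\mathbf z)=(z_kz_l)_{k\le l}$ and $G_N=N^{-1}\sum_{i\le N}q(\mathbf z_i)q(\mathbf z_i)'$.

**Corollary 2.4.** *Suppose that Assumptions 1 and 2 hold, and that $G_N\succeq\lambda I$ for some $\lambda>0$ and all large $N$. Then, for every $\epsilon>0$,*

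$$
\Pi_N\bigl(\|\theta(\omega)-\theta(\omega_0)\|\ge\epsilon\bigr)\longrightarrow0\qquad\mathbb P_0\text{-almost surely.}
$$

In this case both functions in (1) are recovered uniformly on $\Delta$. The condition on $G_N$ holds whenever the empirical distribution of the memberships converges weakly to a law with a density on $\Delta$, such as a Dirichlet law. This is because a nonzero quadratic form vanishes only on a null subset of $\Delta$.

## 3 Discussion

The proof in Marco et al. (2022) computes the mean and variance of each $\Lambda_i$ and bounds them by matrix perturbation estimates. Those estimates can be shortened by a continuity argument, and the result is the simplest earlier route known to us. That route still rests on Schwartz's theorem for non-identically distributed data. The proof of that theorem applies Kolmogorov's strong law at each parameter value, exchanges the parameter-dependent null sets, and uses Fatou's lemma to bound the denominator asymptotically. Separate almost sure bounds are then needed for the test and the numerator. Jensen's inequality can replace the null set exchange and Fatou's lemma, but a random sum of log-likelihood ratios must still be controlled.

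Here the denominator is bounded by multiplying $N$ copies of the inequality in Lemma 2.1. That bound has no exceptional event, so the posterior probability itself has a summable expectation, and almost sure convergence follows at once. The test is the classical one, also used by Marco et al. (2022), and we claim no novelty for it.

The simplification relies on the free noise variance and on the compactness of the simplex. Pointwise domination is a stronger property than KL support, so the argument does not replace Schwartz's theorem in general models. Like the original result, it assumes that the memberships are observed. Identifiability with unobserved memberships is studied, in a scalar two-feature model, by Dharmawan and Chin (2026).

## Supplementary Material: Proofs

### S.1 Proof of Lemma 2.1

Suppress $\mathbf z$ from the notation, and put $u=y-\mu_0$, $d=\mu_0-\mu_\omega$ and $D=S_\omega-S_0$. Suppose that $D\succ0$. For any positive definite $H$ we have $v'H^{-1}v=\max_w(2w'v-w'Hw)$. Since the maximum of a sum is at most the sum of the maxima,

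$$
(u+d)'(S_0+D)^{-1}(u+d)\le u'S_0^{-1}u+d'D^{-1}d.
$$

Substituting this into the two Gaussian densities gives, for every $y$,

$$
2\log\frac{f_0(y\mid\mathbf z)}{f_\omega(y\mid\mathbf z)}\le\log\frac{\det S_\omega}{\det S_0}+d'D^{-1}d=:R(\omega,\mathbf z). \tag{5}
$$

Let $\omega_*$ be $\omega_0$ with its noise variance multiplied by $1+\delta/P$. At $\omega_*$, for every $\mathbf z$, we have $d=0$ and

$$
0\prec D=(\delta/P)\,\sigma_0^2I_P\preceq(\delta/P)\,S_0.
$$

Hence $R(\omega_*,\mathbf z)\le P\log(1+\delta/P)\le\delta$.

By continuity, the set $\{(\omega,\mathbf z):D\succ0,\ R<2\delta\}$ is open in $\Omega\times\Delta$, and we have shown that it contains $\{\omega_*\}\times\Delta$. Since $\Delta$ is compact, it contains $B_\delta\times\Delta$ for some open neighborhood $B_\delta$ of $\omega_*$. The lemma follows from (5). ∎

### S.2 Proof of Theorem 2.2

Multiply the inequality of Lemma 2.1 over the observations and integrate over $B_\delta$. This gives

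$$
\Pi(B_\delta)\,p_0(x)\le e^{N\delta}\,m(x)\qquad\text{for every }x,
$$

where $\Pi(B_\delta)>0$ by (2). For any measurable $A\subseteq\Omega$ and any event $E$ determined by $x$, it follows that

$$
\begin{aligned}
\mathbb E_0\Pi_N(A)&\le\mathbb P_0(E^c)+\int_A\int_E\frac{p_0(x)}{m(x)}\,p_\omega(x)\,dx\,\Pi(d\omega)\\
&\le\mathbb P_0(E^c)+\frac{e^{N\delta}}{\Pi(B_\delta)}\,\sup_{\omega\in A}\mathbb P_\omega(E).
\end{aligned} \tag{6}
$$

Hoeffding's (1963) inequality states that an average of $N$ independent $[0,1]$-valued variables differs from its expectation by at least $t>0$ with probability at most $2e^{-2Nt^2}$. Take

$$
E=\bigl\{|\bar g_j-\mathbb E_0\bar g_j|<\epsilon/2\ \text{ for }j=1,\dots,r\bigr\},
$$

so that $\mathbb P_0(E^c)\le2re^{-N\epsilon^2/2}$. If $\omega\notin\mathcal U_N$, choose $j$ with $|\mathbb E_\omega\bar g_j-\mathbb E_0\bar g_j|\ge\epsilon$. On $E$ we then have $|\bar g_j-\mathbb E_\omega\bar g_j|>\epsilon/2$, so $\mathbb P_\omega(E)\le2e^{-N\epsilon^2/2}$.

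Inequality (6), with $A=\mathcal U_N^c$ and $\delta=\epsilon^2/4$, now gives (4). Consequently $\sum_N\Pi_N(\mathcal U_N^c)$ has finite expectation. The series is therefore finite almost surely, and its terms tend to zero. ∎

### S.3 Proof of Corollary 2.3

Choose a bounded nonempty open set $B\subseteq B_{\epsilon/2}$ on which $\sigma^2$ is bounded away from zero. For $\omega\in B$, Lemma 2.1 gives $\Lambda_i\le\epsilon/2$. On $B\times\Delta$, the means are bounded, and the eigenvalues of $S_\omega$ and $S_0$ lie in a compact subinterval of $(0,\infty)$. Thus $B\subseteq\mathcal C(\epsilon,a,b)$ for large $a$ and $b$, and (2) gives the first assertion.

For fixed $\omega$, the variable $\Lambda_i$ is a polynomial of degree at most two in $y_i$. Its coefficients and the fourth moments of $y_i$ are continuous functions of $\mathbf z_i\in\Delta$, and so are bounded in $i$. Hence $\sup_i\operatorname{Var}_0(\Lambda_i)<\infty$, which gives the second assertion. ∎

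### S.4 Proof of Corollary 2.4

We use Bernstein's inequality in the following form (Vershynin, 2018, Corollary 2.8.3 and Exercise 2.7.10). There is an absolute constant $c_0>0$ such that, if $X_1,\dots,X_N$ are independent and $\mathbb Ee^{|X_i|/L}\le2$, then for every $t>0$,

$$
\mathbb P\bigl(|\bar X-\mathbb E\bar X|\ge t\bigr)\le2\exp\{-c_0N\min(t^2/L^2,\ t/L)\}.
$$

All matrix norms below are Frobenius norms. Let $h(y)$ be the vector of entries of $y$ and $yy'$. Since $\sum_kz_k=1$, we have $\mathbb E_\omega h(y_i)=W_\omega q(\mathbf z_i)$, where column $(k,l)$ of $W_\omega$ lists the entries of

$$
\nu_k+\nu_l\qquad\text{and}\qquad\nu_k\nu_l'+\nu_l\nu_k'+\Sigma_{kl}+\Sigma_{lk}+2\sigma^2I_P,
$$

halved when $k=l$. Thus $\theta(\omega)$ is a continuous function of $W_\omega$. It suffices to prove that $\Pi_N(A)\to0$ almost surely for $A=\{\omega:\|W_\omega-W_0\|\ge\epsilon\}$, where $\epsilon>0$ is arbitrary. Put

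$$
T=\frac1N\sum_{i=1}^Nh(y_i)q(\mathbf z_i)',\qquad s_\omega=\max\{\epsilon,\|W_\omega-W_0\|\},
$$

so that $\mathbb E_\omega T=W_\omega G_N$.

Under $\mathbb P_\omega$, a coordinate $Y$ of $y_i$ can be written as $\alpha+\beta\xi$, with $\xi$ standard normal. Since $\|q(\mathbf z_i)\|\le1$, we have $\alpha^2+\beta^2\le\|W_\omega\|$, and the Cauchy–Schwarz inequality gives $Y^2\le\|W_\omega\|(1+\xi^2)$. With $L=4(1+\|W_\omega\|)$, it follows that

$$
\mathbb E_\omega e^{(1+Y^2)/L}\le\mathbb Ee^{(1+\xi^2)/4}=\sqrt2\,e^{1/4}<2.
$$

Each entry $X$ of $h(y_i)q(\mathbf z_i)'$ satisfies $|X|\le1+(Y^2+\tilde Y^2)/2$ for some coordinates $Y,\tilde Y$ of $y_i$. By convexity, $\mathbb E_\omega e^{|X|/L}\le2$. Moreover, $L/s_\omega\le4+4(1+\|W_0\|)/\epsilon$. Applying Bernstein's inequality to each entry of $T$ therefore gives constants $C,c>0$, independent of $\omega$ and $N$, such that

$$
\mathbb P_\omega\bigl(\|T-W_\omega G_N\|\ge\lambda s_\omega/2\bigr)\le Ce^{-cN}. \tag{7}
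$$

Let $E=\{\|T-W_0G_N\|<\lambda\epsilon/2\}$. For $\omega\in A$ and large $N$, we have $\|(W_\omega-W_0)G_N\|\ge\lambda s_\omega$, so $E$ is contained in the event in (7). Hence both $\mathbb P_0(E^c)$ and $\sup_{\omega\in A}\mathbb P_\omega(E)$ are at most $Ce^{-cN}$. By (6) with $\delta=c/2$, the sequence $\mathbb E_0\Pi_N(A)$ is summable, and so $\Pi_N(A)\to0$ almost surely. ∎
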